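# Orthogonal approximation of incoherent tensors without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract** Low-rank tensor approximation becomes well-posed when the rank-one terms are required to be orthogonal. However, the standard bound on the number of terms then rises from $r$ to $r^{N-1}$, where $N$ is the order. We show that incoherent decompositions avoid this loss in infinite-dimensional Hilbert spaces. If $r$ rank-one tensors satisfy an $\varepsilon$-dependent strengthening of the Lim–Comon coherence condition, their span is approximated to relative accuracy $\varepsilon$ by $(r/\varepsilon)^C$ exactly orthogonal rank-one tensors, with $C$ absolute. Such bounds cannot be reached by truncating an orthonormal basis of rank-one tensors. For every fixed $N\ge3$ and fixed accuracy $\varepsilon\le1/2$, there are random tensors of rank at most $r$ for which $O(r)$ orthogonal terms suffice, while every expansion built mode by mode needs $\Omega(r^{N-1})$. For others, $O(r^2)$ terms suffice, while every orthonormal basis of rank-one tensors needs $\Omega(r^{(N+18)/28})$. Without incoherence, the number of orthogonal rank-one tensors needed to span $r$ given ones is exactly $\binom{N+r-1}{N}$ in the worst case.

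**Mathematics Subject Classification** 15A69 · 41A46 · 41A63

## 1 Introduction

A tensor of order $N\ge3$ need not have a best approximation of canonical rank $r$ [4]. Uschmajew [14] proved that best approximations of bounded *orthogonal rank*, in the sense of Kolda [8], always exist, also in infinite dimension. He left the quantitative theory open. Its first question is how many orthogonal terms are needed to do the work of $r$ unconstrained ones.

Expansion into fibers gives $r^{N-1}$ terms [1,9,17], which loses the main advantage of the canonical format. The usual constructions try to improve on this by choosing bases in one mode after another and discarding small coefficients. We call the resulting systems *sequential*. They include the higher-order SVD [3], the TTr1SVD [1], all strongly orthogonal decompositions [8,12], and all decompositions with one orthonormal factor matrix. Each is *completable*, that is, contained in an orthonormal basis of rank-one tensors. Uncompletable systems are known from quantum information theory [2,5]. We show that they can be far better at approximation.

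Our main result concerns angle constraints. Let $\mu_n$ be the largest modulus of an inner product between the normalized directions of two different terms in mode $n$. Lim and Comon [10] showed that bounds with $(r-1)\prod_n\mu_n<1$ restore well-posedness. Suppose that
$$r\prod_{n\in I}\bigl(108\,|I|\,\varepsilon^{-2}\mu_n\bigr)\le1$$
for some nonempty set $I$ of modes. We prove that $(r/\varepsilon)^C$ *exactly orthogonal* terms then reproduce the decomposition to relative accuracy $\varepsilon$ (Theorem 3.1). The constant $C$ is absolute, and the modes outside $I$ are arbitrary. If two modes have independent random directions in dimension $d$ and $r/d\ge1$ stays bounded, then $O_\varepsilon(r)$ terms suffice (Theorem 3.3).

When all modes are random and $r/d$ is a large constant depending on $N$, sequential systems need $\Theta(r^{N-1})$ terms even for relative error $1/2$. The gap between $r$ and $r^{N-1}$ is the largest possible. With $r\approx d^{7/6}$ we obtain a lower bound $r^{\Omega(N)}$ for all completable systems (Theorem 3.6). Finally, we determine the exact worst-case cost of orthogonalizing $r$ rank-one tensors without any angle constraint (Theorem 3.8).

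The construction adds components outside the spans of the given directions. Zeng [17, Proposition 3.3] does this in one mode to exhibit a canonical decomposition as a subtensor of an orthogonal one. That enlargement is not a small perturbation when $r>d$. We instead split every term into many orthogonal pieces in one mode. The unavoidable overlaps between pieces of different terms are placed on the edges of an expanding graph. Small perturbations in the other modes then create exact zeros on these edges.

Section 2 develops this in terms of Gram matrices, and Section 3 applies it. The upper bounds concern approximation with $\varepsilon>0$, not exact orthogonal rank. They start from a given decomposition and use the room available in infinite-dimensional spaces. The constant $C$ is large, and we have not optimized it.

## 2 Gram matrices with prescribed zeros

### 2.1 Splitting the terms in one mode

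Throughout, $\mathscr H_1,\dots,\mathscr H_N$ are infinite-dimensional separable Hilbert spaces over $\mathbb F\in\{\mathbb R,\mathbb C\}$. We are given $r\ge2$ tensors
$$T_i=\phi_i^1\otimes\dots\otimes\phi_i^N,\qquad \|\phi_i^n\|=1,$$
with span $V$. Put $G^n=[\langle\phi^n_i,\phi^n_j\rangle]$ and $\mu_n=\max_{i\ne j}|G^n_{ij}|$. The Gram matrix of the $T_i$ is the Hadamard product $G=G^1\circ\dots\circ G^N$. Norms of matrices are operator norms.

A *system* is a finite orthonormal family of rank-one tensors, and $\Pi$ denotes the projector onto its span. The system *$\varepsilon$-covers* $V$ if $\|g-\Pi g\|\le\varepsilon\|g\|$ for all $g\in V$.

**Lemma 2.1** *Let $0<\theta<1$ and $\lambda_{\min}(G)\ge1-\theta$. For $n<N$, $i\le r$ and $s\le m$, let $\xi^n_{is}$ be vectors in auxiliary Hilbert spaces with $\sum_n\|\xi^n_{is}\|^2\le\theta$. For $i\ne j$, call the pair $(is,jt)$ good if*
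$$\langle\xi^n_{is},\xi^n_{jt}\rangle=-G^n_{ij}\quad\text{for some }n<N .$$
*Suppose that $D\in\mathbb F^{rm\times rm}$ is Hermitian, $\|D\|\le\theta$, and*
$$D_{is,it}=0,\qquad D_{is,jt}=G^N_{ij}/m\quad\text{if }i\neq j\text{ and }(is,jt)\text{ is not good}.$$
*Then a system of $rm$ tensors $\sqrt{3\theta}$-covers $V$.*

*Proof* Place the $\xi^n_{is}$ isometrically in $\mathscr H_n$, orthogonally to all $\phi^n_j$. Let $J$ be the $m\times m$ matrix with entries $1/m$. The matrix
$$X=I-(1-\theta)(I_r\otimes J+D)$$
is positive semi-definite because $(1-\theta)(1+\theta)\le1$. Choose $x_{is}\in\mathscr H_N$ with Gram matrix $X$, orthogonal to all $\phi_j^N$, and set
$$h_{is}=\sqrt{(1-\theta)/m}\;\phi_i^N+x_{is}.$$
Then $\langle h_{is},h_{it}\rangle=\delta_{st}$. For $i\ne j$ we have $\langle h_{is},h_{jt}\rangle=0$ unless the pair is good. A good pair satisfies $\phi_i^n+\xi^n_{is}\perp\phi_j^n+\xi^n_{jt}$ for some $n<N$. Hence the tensors
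$$S_{is}=\bigotimes_{n<N}\frac{\phi_i^n+\xi_{is}^n}{(1+\|\xi^n_{is}\|^2)^{1/2}}\;\otimes h_{is}$$
are orthonormal. For $g\in V$,
$$\|\Pi g\|^2\ge(1-\theta)e^{-\theta}\sum_i|\langle g,T_i\rangle|^2\ge(1-\theta)^2\lambda_{\min}(G)\|g\|^2\ge(1-3\theta)\|g\|^2.\qquad\square$$

The passage from $D$ to the vectors $h_{is}$ adapts Lovász's construction of orthonormal representations of graphs [11].

### 2.2 Prescribing inner products along an expanding graph

A *kernel* is a function $E(\omega,\omega')$ on $\Omega\times\Omega$, where $\Omega$ is a finite set with the uniform probability measure. We write $\|E\|$ for the norm of its integral operator on $L^2(\Omega)$, whose matrix is $[E(\omega,\omega')/|\Omega|]$. The kernel $1$ gives the projector onto the constants. On a product of such sets, the pointwise product of kernels in disjoint coordinates gives a tensor product of operators, so the norms multiply.

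**Lemma 2.2** *Let $Z\in\mathbb F^{r\times r}$ be Hermitian and $Y$ a finite abelian group. Suppose that $k_{ij}\in Y$ and vectors $v_{iy},w_{iy}$ of squared norm at most $\alpha$ satisfy*
$$\langle v_{iy},w_{j,\,y+k_{ij}}\rangle=Z_{ij}\qquad(i\ne j,\ y\in Y).\tag{2.1}$$
*For every integer $c\ge1$ there are a finite set $\Omega$, vectors $\xi_{i\omega}$ with $\|\xi_{i\omega}\|^2\le c\alpha$, and kernels $\delta^{ij}(\omega,\omega')=\delta^{ji}(\omega',\omega)\in[0,2|Y|]$, $i\ne j$, such that:*

(i) *$\langle\xi_{i\omega},\xi_{j\omega'}\rangle=Z_{ij}$ whenever $\delta^{ij}(\omega,\omega')\ne0$;*

(ii) *$\|\delta^{ij}\|\le1$ and $\|1-\delta^{ij}\|\le1/c$;*

(iii) *for every Hermitian $B$ with zero diagonal, the block operator $[B_{ij}(1-\delta^{ij})]$ has norm at most $c^{-1}\max_\chi\|[B_{ij}\chi(k_{ij})]\|$, where $\chi$ runs over the characters of $Y$.*

*If $Y=\mathbb Z_Q$ with $Q>c$ prime, one can take $|\Omega|=(c+1)Q^2$.*

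*Proof* Choose a set of tuples $\mathbf y=(y_0,\dots,y_c)\in Y^{c+1}$ on which the coordinates are uniform and pairwise independent. All tuples will do. In the prime case, the $Q^2$ arithmetic progressions suffice. Let $\Omega$ consist of the pairs $(p,\mathbf y)$ with $0\le p\le c$.

Take one copy of the space containing the $v$'s and $w$'s for each two-element set $\{p,p'\}$, and form the orthogonal sum. For $\omega=(p,\mathbf y)$, let the component of $\xi_{i\omega}$ in the copy $\{p,p'\}$ be $v_{i,y_{p'}}$ if $p<p'$, and $w_{i,y_{p'}}$ if $p>p'$. Its components in all other copies are zero. For $\omega'=(p',\mathbf y')$ with $p<p'$, put
$$\delta^{ij}(\omega,\omega')=\tfrac{c+1}{c}\,|Y|\;\mathbf 1[\,y'_p=y_{p'}+k_{ij}\,].$$
Define the values for $p>p'$ by the required symmetry, and let them be zero for $p=p'$. Then (i) follows from (2.1).

Let $e_p$ be $\sqrt{c+1}$ times the indicator of first coordinate $p$. Put $e_{pp'\chi}=e_p\,\chi(y_{p'})$ for $p'\ne p$ and $\chi\ne1$. By pairwise independence, all these functions are orthonormal. Expanding the indicator in characters gives
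$$\delta^{ij}=\frac1c\sum_{p\ne p'}e_pe_{p'}^*+\frac1c\sum_{p<p'}\sum_{\chi\ne1}\Bigl(\chi(k_{ij})\,e_{pp'\chi}e_{p'p\chi}^*+\overline{\chi(k_{ji})}\,e_{p'p\chi}e_{pp'\chi}^*\Bigr).$$
The first term has eigenvalue $1$ on the constants and $-1/c$ on their complement in $\operatorname{span}\{e_p\}$. The other terms act on mutually orthogonal planes. This proves (ii). It also shows that the operator in (iii) is a direct sum of zero, copies of $B/c$, and antidiagonal $2\times2$ blocks formed from $-[B_{ij}\chi(k_{ij})]/c$ and its adjoint. □

### 2.3 Combining several modes

We need two devices to keep the number of pieces polynomial when many modes are used. One is a truncation in the manner of Smolyak [13]. The other is the following standard sampling estimate.

**Lemma 2.3** *Let $|E|\le M$ pointwise, and let $\omega_1,\dots,\omega_m,\omega_1',\dots,\omega'_m$ be independent and uniform. Then*
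$$\mathbb E\,\bigl\|[E(\omega_s,\omega'_t)/m]\bigr\|^2\le\|E\|^2+2M^2/\sqrt m .$$

*Proof* Sampling the first variable replaces $E^*E$ by an average of $m$ independent rank-one operators with mean $E^*E$ and Hilbert–Schmidt norm at most $M^2$. The expected Hilbert–Schmidt error is at most $M^2/\sqrt m$. Now condition on this sample and apply the same argument to the adjoint. □

**Proposition 2.4** *Let $0<\theta<1$, let $I$ be a set of modes containing $N$, and put $L=36|I|/\theta$. If $r\prod_{n\in I}(L\mu_n)\le1$, then the hypotheses of Lemma 2.1 can be met with $m\le(r/\theta)^C$, where $C$ is absolute.*

*Proof* If some $\mu_n$ vanishes, take $m=1$, $\xi=0$ and $D=0$. Assume otherwise. By Gershgorin's theorem, $\lambda_{\min}(G)\ge1-1/L\ge1-\theta$.

*Choice of modes.* Put $\lambda_n=L\mu_n$. Discard from $I\setminus\{N\}$ the modes with $\lambda_n>1$. If more than $\lceil\log_2(36r/\theta)\rceil$ remain, keep only that many. Number the retained modes $1,\dots,\ell$, and set $\xi^n=0$ in all others. Then
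$$r\mu_N\prod_{n\le\ell}(\lambda_n/2)\le\theta/36.\tag{2.2}$$
Let $b$ be the least multiple of $4$ with $2^{b/4}\ge36(\ell+1)r/\theta$.

*Digits.* Fix $n\le\ell$ and put $a_t=2^{1-t}\mu_n$. Let $U$ be the group of fourth roots of unity in $\mathbb F$. If $|\operatorname{Re}z|+|\operatorname{Im}z|\le2a$, subtracting a suitable element of $aU$ reduces this quantity to at most $a$. Off the diagonal we can therefore write
$$-G^n=Z^{(1)}+\dots+Z^{(b)}+Z^{(*)}$$
with Hermitian matrices satisfying $Z^{(t)}_{ij}\in a_tU$ and $|Z^{(*)}_{ij}|\le a_b$.

For $Z^{(t)}$, condition (2.1) holds with the multiplicative group $Y=U$, the scalars $v_{iy}=w_{iy}=\sqrt{a_t}\,y$, and $\alpha=a_t$. For $Z^{(*)}$ it holds with trivial $Y$ and $\alpha=\sqrt r\,a_b$: take for $v_i$ the $i$th row divided by $\sqrt\alpha$, and for $w_j$ the $j$th unit vector times $\sqrt\alpha$. Apply Lemma 2.2 with
$$c_{n,t}=\lceil6\cdot2^{t/2}/\lambda_n\rceil\qquad\text{and}\qquad c_*=2^{b/4},$$
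respectively. Call the kernels $\delta_{n,t}$ and $\delta_{n,*}$, suppressing $i,j$.

Let $\Omega$ be the product of all the sets obtained, over all $n\le\ell$. Let $\xi^n_{i\omega}$ be the orthogonal sum of the $b+1$ vectors belonging to mode $n$. Since $c_{n,t}\le7\cdot2^{t/2}/\lambda_n$,
$$\|\xi^n_{i\omega}\|^2\le\frac{14}{L}\sum_{t\ge1}2^{-t/2}+c_*\sqrt r\,a_b\le\frac{34}L+\frac2L .$$
Thus $\sum_n\|\xi^n_{i\omega}\|^2\le\theta$.

*The kernel.* Put $P_{n,t}=\delta_{n,1}\cdots\delta_{n,t}$, with $P_{n,0}=1$, and $\Delta_{n,t}=P_{n,t-1}(1-\delta_{n,t})$. Then $1-P_{n,b}=\sum_{t=1}^b\Delta_{n,t}$. We have $|\Delta_{n,t}|\le8^t$ pointwise and $\|\Delta_{n,t}\|\le1/c_{n,t}$. Consequently,
$$\sum_t\|\Delta_{n,t}\|\le\lambda_n/2,\qquad\sum_t2^{t/4}\|\Delta_{n,t}\|\le1.\tag{2.3}$$
Expand $W_n=\prod_{l<n}(1-P_{l,b})$ into products $\Delta_{1,t_1}\cdots\Delta_{n-1,t_{n-1}}$. Let $\widetilde W_n$ be the sum of those with $t_1+\dots+t_{n-1}\le b$. There are at most $2^b$ of them, so $|\widetilde W_n|\le16^b$. By (2.3),
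$$\|\widetilde W_n\|\le1,\qquad\|W_n-\widetilde W_n\|\le2^{-b/4}.$$
Define
$$E^{ij}=1-\sum_{n\le\ell}\widetilde W_n\,P_{n,b}\,\delta_{n,*}.$$
Pointwise, $|E^{ij}|\le M:=1+2\ell\cdot128^b$. If $E^{ij}(\omega,\omega')\ne1$, all $b+1$ kernels of some mode $n$ are nonzero there. In that case $\langle\xi^n_{i\omega},\xi^n_{j\omega'}\rangle=-G^n_{ij}$.

The telescoping identity $1-\sum_nW_nP_{n,b}=W_{\ell+1}$ gives
$$E^{ij}=W_{\ell+1}+\sum_n(W_n-\widetilde W_n)P_{n,b}+\sum_n\widetilde W_nP_{n,b}(1-\delta_{n,*}).$$
Hence $\|E^{ij}\|\le\prod_{n\le\ell}(\lambda_n/2)+2\ell\,2^{-b/4}$. By (2.2) and the choice of $b$, this yields $r\mu_N\|E^{ij}\|\le\theta/12$.

*Sampling.* Draw independent points $\omega_{is}\in\Omega$ for $i\le r$, $s\le m$. Set $\xi^n_{is}=\xi^n_{i\omega_{is}}$ and
$$D_{is,jt}=G^N_{ij}\,E^{ij}(\omega_{is},\omega_{jt})/m\qquad(i\ne j),$$
with zero diagonal blocks. This matrix is Hermitian and has the entries required in Lemma 2.1. Summing Lemma 2.3 over its blocks gives
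$$\mathbb E\|D\|^2\le\theta^2/144+2r^2M^2/\sqrt m .$$
For $m=\lceil(2rM/\theta)^4\rceil$, some sample has $\|D\|\le\theta$. Finally, $M$ is bounded by an absolute power of $r/\theta$. □

## 3 Application to orthogonal tensor rank approximation

Let $e_R^\perp(f)$ be the error of a best approximation to $f$ of orthogonal rank at most $R$. Such an approximation exists by [14, Theorem 3.15]. If a system of $R$ tensors $\varepsilon$-covers $V$, then projecting $f$ onto $V$ shows that
$$e_R^\perp(f)\le\operatorname{dist}(f,V)+\varepsilon\|f\|\qquad\text{for every }f\in\textstyle\bigotimes_n\mathscr H_n.\tag{3.1}$$

### 3.1 Incoherent decompositions

Renumber the modes so that $N\in I$, and combine Proposition 2.4 and Lemma 2.1 with $\theta=\varepsilon^2/3$. This gives the main theorem.

**Theorem 3.1 (Incoherent Decompositions)** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, and suppose that*
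$$r\prod_{n\in I}\bigl(108\,|I|\,\varepsilon^{-2}\mu_n\bigr)\le1$$
*for some nonempty set $I$ of modes. Then a system of $R\le(r/\varepsilon)^C$ tensors $\varepsilon$-covers $V$. In particular, (3.1) holds with this $R$.*

### 3.2 Random directions

Call mode $n$ *random of dimension $d$* if $\phi_1^n,\dots,\phi_r^n$ are independent and uniform on the unit sphere in the real span of $d$ orthonormal vectors. Different random modes are independent. In this and the next subsection we assume
$$1\le K:=r/d\le d^{1/6}.$$
“With high probability” means with probability tending to one as $d\to\infty$, for fixed $N$ and $\varepsilon$.

**Lemma 3.2** *Let mode $n$ be random, and fix at most $r$ complex $r\times r$ matrices $F$ with zero diagonal and $|F_{ij}|\le1$. With high probability,*
$$\mu_n\le\mu:=\sqrt{6\log r/d},\qquad\max_i\sum_{j\ne i}(G^n_{ij})^4\le4r/d^2,\qquad\|G^n\circ F\|\le C_0K$$
*for all these $F$, where $C_0\ge1$ is absolute.*

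*Proof* The first bound follows from $\mathbb P(|G^n_{ij}|>t)\le2e^{-dt^2/2}$. Given $\phi_i^n$, the variables $\min\{d^2(G^n_{ij})^4,\,36\log^2r\}$, $j\ne i$, are independent with mean at most $3$. Hoeffding's inequality, a union bound over $i$ and the first bound give the second.

For the third, write $\phi_i^n=\gamma_i/\|\gamma_i\|$ with standard Gaussian $\gamma_i$. With high probability, $\|\gamma_i\|^2\ge d/2$ for all $i$. For unit vectors $x,y\in\mathbb C^r$, the sum $\sum F_{ij}\bar x_iy_j\langle\gamma_i,\gamma_j\rangle$ is a centered quadratic form. Its matrix has Hilbert–Schmidt norm at most $\sqrt d$ and operator norm at most $1$. By the Hanson–Wright inequality [15, Theorem 6.2.1], its modulus exceeds $tr$ with probability at most $4e^{-ctr}$ for $t\ge1$, with $c>0$ absolute. Take a large constant $t$ and a union bound over $F$ and over two $1/4$-nets of size at most $9^{2r}$. □

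For a random mode $n$, and for two distinct random modes $n,n'$, it follows that with high probability
$$\|G^n\|\le2C_0K,\qquad\|G^n\circ G^{n'}-I\|\le C_0K\mu=o(1).\tag{3.2}$$
Hadamard multiplication by a Gram matrix of unit vectors does not increase the operator norm. Therefore $\|G-I\|=o(1)$, whatever the other modes are.

**Theorem 3.3 (Two Random Modes)** *Let two modes be random of dimension $d$, with $1\le K\le d^{1/6}$, and let $0<\varepsilon<1$. With high probability, for every choice of directions in the other modes, $V$ is $\varepsilon$-covered by a system of at most $C\varepsilon^{-18}K^7r$ tensors. Here $C$ is absolute.*

*Proof* Let the random modes be $1$ and $N$. Set
$$\theta=\varepsilon^2/3,\qquad c=\lceil C_0K/\theta\rceil,\qquad\zeta=\theta/c,\qquad\nu=2\sqrt r/d,\qquad a=3\nu/\zeta.$$
Since $K\le d^{1/6}$, we have $a\le\zeta/3$ for large $d$. Choose a prime $Q$ between $57K/\zeta^2$ and $228K/\zeta^2$. Then $c<Q\le r$ for large $d$.

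For $i\ne j$, choose $k_{ij}\in\mathbb Z_Q$ to minimize the modulus of
$$\rho_{ij}=-G^1_{ij}-a\cos(2\pi k_{ij}/Q).$$
Distinguishing the cases $|G^1_{ij}|\le a$ and $|G^1_{ij}|>a$ gives $|\rho_{ij}|\le\pi a/Q+(G^1_{ij})^2/a$. By Lemma 3.2, each row of $\rho$ has Euclidean norm at most
$$\lambda:=\pi a\sqrt r/Q+\nu/a\le2\zeta/3 .$$
Let $u_y=\sqrt a\,(\cos\frac{2\pi y}Q,\sin\frac{2\pi y}Q)$, and let the $e_{jy}$ be orthonormal. The vectors
$$v_{iy}=u_y\oplus\lambda^{-1/2}\sum_{j\ne i}\rho_{ij}\,e_{j,\,y+k_{ij}},\qquad w_{jy}=u_y\oplus\lambda^{1/2}e_{jy}$$
satisfy (2.1) for $Z=-G^1$ with $\alpha=\zeta$. Lemma 2.2 gives vectors $\xi^1_{i\omega}$ of squared norm at most $\theta$, indexed by a set of size $m=(c+1)Q^2$. Put $\xi^n=0$ in the remaining modes, and let $D$ be the matrix of $[G^N_{ij}(1-\delta^{ij})]_{i\ne j}$.

The $k_{ij}$ are independent of mode $N$. By Lemma 2.2(iii) and Lemma 3.2, applied to the $Q$ matrices $[\chi(k_{ij})]_{i\ne j}$, we have $\|D\|\le C_0K/c\le\theta$ with high probability. Lemma 2.1 now applies, and $m=O(K^7\theta^{-9})$. □

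### 3.3 The cost of working in a basis

Every orthonormal basis of a single space is called *sequential*. A sequential basis of order $N$ is obtained by choosing a mode, an orthonormal basis $(u_j)$ in that mode, and, separately for each $j$, a sequential basis in the remaining modes to be multiplied by $u_j$. A system is *sequential* if it is contained in such a basis. It is *completable* if it is contained in some orthonormal basis of $\bigotimes_n\mathscr H_n$ consisting of rank-one tensors.

Let all modes now be random of dimension $d$. The lower bounds rest on the fact that no rank-one tensor can have unusually small total overlap with the $T_i$. A similar uniformity underlies the locking of information in random quantum states [6].

For a set $I$ of modes, write $T_i^I=\bigotimes_{n\in I}\phi_i^n$. For a rank-one tensor $S$ on these modes, put $\pi(S)=d^{-|I|}\|PS\|^2$, where $P$ projects onto the tensor product of the $d$-dimensional subspaces.

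**Lemma 3.4** *There is $C_N\ge1$ such that, with $M=K^{1/4}$ and $\gamma=C_NK^{-1/4}$, with high probability*
$$\sum_i\min\{|\langle T_i^I,S\rangle|^2,\,M\pi(S)\}\ge(1-\gamma)\,r\,\pi(S)$$
*for all nonempty $I$ and all rank-one tensors $S$.*

*Proof* We may assume $S=PS$ and $\|S\|=1$. The variable $X=d^{|I|}|\langle T_i^I,S\rangle|^2$ has mean $1$ and second moment at most $3^N$. Hence $\mathbb E\min\{X,M\}\ge1-3^N/M$.

The events $\{X>t\}$ are defined by a polynomial inequality of degree at most $2N$ in at most $2Nd+1$ real parameters, namely $t$ and the directions of $S$. Warren's bound on sign patterns [16] shows that their VC dimension is $O_N(d)$. The VC law of large numbers [15, Theorem 8.3.23] and the bounded differences inequality give, with high probability, a uniform error $O_N(\sqrt{d/r})$ for their empirical frequencies. Integrating over $0\le t\le M$ gives an error $O_N(K^{-1/4})$. □

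**Lemma 3.5** *Let $N\ge3$ and $f=\sum_iT_i$. On the events of Lemma 3.2 and (3.2), every unit rank-one tensor $S$ satisfies*
$$|\langle f,S\rangle|\le\sqrt{Ns\,\sigma(S)}+2C_0K(2/s)^{(N-2)/2},\qquad\sigma(S):=\sum_i|\langle T_i,S\rangle|^2,$$
*for all $0<s\le1/\mu$.*

*Proof* Write $S=\bigotimes_nu^n$ with unit vectors $u^n$. Suppose that $h>0$ indices $i$ satisfy $|\langle\phi_i^n,u^n\rangle|^2>2/s$ in a given mode. Their Gram matrix gives $2h/s<1+h\mu$, so $h<s$. Thus fewer than $Ns$ indices have this property in some mode $n\le N-2$. By the Cauchy–Schwarz inequality, they contribute at most the first term. For the other indices, bound the first $N-2$ factors individually, and use Cauchy–Schwarz and (3.2) in the last two modes. □

**Theorem 3.6 (Sequential and Completable Systems)** *For every $N\ge3$ there are $K_N,c_N>0$ with the following property. Let all modes be random of dimension $d$, let $K_N\le K\le d^{1/6}$, and put $f=\sum_{i=1}^rT_i$. With high probability, every system of $R$ tensors with $\|f-\Pi f\|\le\|f\|/2$ satisfies*

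(i) *$R\ge c_N\,d^{N-1}K^{-5/4}$, if it is sequential;*

(ii) *$R\ge c_N\,r\,K^{(N-10)/4}$, if it is completable.*

*Proof* Choose $K_N$ so that $\gamma\le1/32$. Since $\|f\|^2=(1+o(1))r$, the assumption implies $\|\Pi f\|^2\ge r/2$ for large $d$.

(i) Stop the construction of the sequential basis when two modes remain. This gives unit rank-one tensors $v$ on sets $I(v)$ of $N-2$ modes. If $n,n'$ are the modes outside $I(v)$, the spaces $v\otimes\mathscr H_n\otimes\mathscr H_{n'}$ form an orthogonal decomposition of the whole space. With $x_{vi}=\langle T_i^{I(v)},v\rangle$, we therefore have
$$f=\sum_vv\otimes\sum_ix_{vi}\,\phi_i^n\otimes\phi_i^{n'},\qquad\sum_v|x_{vi}|^2=1,\qquad\sum_v\pi(v)=1.$$
Write $x_{vi}=x'_{vi}+x''_{vi}$, where $x'_{vi}$ has the same phase as $x_{vi}$ and squared modulus $\min\{|x_{vi}|^2,M\pi(v)\}$. Split $f=f'+f''$ accordingly. Since $|x''_{vi}|^2\le|x_{vi}|^2-|x'_{vi}|^2$, Lemma 3.4 and (3.2) give
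$$\|f''\|^2\le2\sum_{v,i}|x''_{vi}|^2\le2\gamma r\le r/16 .$$
Each basis element $S$ belongs to one of the above spaces, so
$$|\langle f',S\rangle|\le2C_0K\max_i|x'_{vi}|\le2C_0K^{9/8}d^{-(N-2)/2}.$$
It follows that $\sqrt{r/2}\le\sqrt r/4+2C_0K^{9/8}\sqrt{R\,d^{2-N}}$, which proves (i).

(ii) Complete the system to an orthonormal basis $(S_k)$ of rank-one tensors. Then $\sum_k\sigma(S_k)=r$ and $\sum_k\pi(S_k)=1$. Apply Lemma 3.4 to the elements *outside* the system. Since $\pi(S_k)\le d^{-N}$, we obtain
$$\sum_{k\le R}\sigma(S_k)\le r-(1-\gamma)\,r\,(1-Rd^{-N})\le r(\gamma+Rd^{-N}).$$
If $R>\gamma d^N$, the claim holds already. Otherwise use Lemma 3.5 with $s=1/(16N\gamma)$, which is at most $1/\mu$ for large $d$. Squaring and summing gives
$$r/2\le\|\Pi f\|^2\le r/4+8C_0^2K^2(32N\gamma)^{N-2}R .$$
Substituting $\gamma=C_NK^{-1/4}$ proves (ii). □

Now compare Theorems 3.3 and 3.6, first for $r=\lceil K_N\rceil d$ and then for $r=\lfloor d^{7/6}\rfloor$.

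**Corollary 3.7** *Fix $N\ge3$ and $0<\varepsilon\le1/2$. In each of the following statements, $r$ can be arbitrarily large and the implied constants depend only on $N$ and $\varepsilon$.*

(i) *There is a tensor of rank at most $r$ that is approximated to relative error $\varepsilon$ by $O(r)$ orthogonal terms, whereas every sequential system achieving this error has $\Omega(r^{N-1})$ terms.*

(ii) *There is a tensor of rank at most $r$ that is approximated to relative error $\varepsilon$ by $O(r^2)$ orthogonal terms, whereas every completable system achieving this error has $\Omega(r^{(N+18)/28})$ terms.*

The lower bound in (i) is sharp, because expansion into fibers is sequential. For $N\ge39$, part (ii) shows that a best orthogonal approximation may be forced to use an uncompletable system.

### 3.4 The worst case without incoherence

Some assumption on the directions is necessary for the covering statement in Theorem 3.1. The lower bound below uses the positivity of the partial transposes of $I-\Pi$, observed in [2], together with partial conjugation of rank-one tensors as in [7].

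**Theorem 3.8 (Worst-Case Orthogonalization)** *The span of any $r$ rank-one tensors of order $N$ lies in the span of a system of at most $\binom{N+r-1}{N}$ tensors. Conversely, there are $\varepsilon_0=\varepsilon_0(N,r)>0$ and $r$ rank-one tensors whose span is not $\varepsilon_0$-covered by any smaller system.*

*Proof* Choose orthonormal $u_1,\dots,u_r$ with $\phi_i^1\in\operatorname{span}\{u_1,\dots,u_i\}$. For each $j$, it suffices to multiply $u_j$ by a system whose span contains the tensors $\bigotimes_{n\ge2}\phi_i^n$ with $i\ge j$. The upper bound follows by induction on $N$, since
$$\sum_{j=1}^r\binom{N+j-2}{N-1}=\binom{N+r-1}N .$$

For the lower bound, fix orthonormal bases $e_0,e_1,\dots$ in all modes and put $a(z)=\sum_{j<r}z^je_j$. Suppose that for a sequence $h\to0$, the span of the tensors $a(jh)^{\otimes N}$, $0\le j<r$, is $h$-covered by a system of at most $R$ tensors. Complexify if necessary. Compress the projectors to $(\mathbb C^r)^{\otimes N}$ and pass to a convergent subsequence with limit $A$. Then $\operatorname{tr}A\le R$.

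Conjugating all directions in any set of modes preserves orthonormality and replaces $\Pi$ by its partial transpose. Hence every partial transpose of $I-A$ is positive semi-definite.

Let $J_j^{(q)}$ be the coefficient of $z^j$ in $a(z)^{\otimes q}$. We claim that, for each $0\le n<N$, some partial transpose $E$ of $I-A$ annihilates all tensors
$$e_{k_1}\otimes\dots\otimes e_{k_n}\otimes J_j^{(N-n)},\qquad k_1+\dots+k_n+j<r.\tag{3.3}$$
For $n=0$, take $E=I-A$. The claim holds because the divided differences of $a(z)^{\otimes N}$ at $0,h,\dots,jh$ lie in the covered span and converge to $J_j^{(N)}$.

Assume (3.3) for some $n<N-1$. Write $e_{\mathbf k}=e_{k_1}\otimes\dots\otimes e_{k_n}$ and $\kappa=k_1+\dots+k_n<r$. Let $E'$ be the transpose of $E$ in mode $n+1$. For complex $z\to0$,
$$\bigl\|E'^{1/2}\bigl(e_{\mathbf k}\otimes a(\bar z)\otimes a(z)^{\otimes(N-n-1)}\bigr)\bigr\|=\bigl\|E^{1/2}\bigl(e_{\mathbf k}\otimes a(z)^{\otimes(N-n)}\bigr)\bigr\|=O(|z|^{r-\kappa}).$$
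The vector on the left is a polynomial in $z$ and $\bar z$. Its coefficients of total degree less than $r-\kappa$ must vanish. This is (3.3) for $n+1$ and $E'$.

For $n=N-1$ we conclude that a partial transpose of $A$ fixes every $e_{k_1}\otimes\dots\otimes e_{k_N}$ with $\sum_nk_n<r$. There are $\binom{N+r-1}N$ such tensors. That partial transpose is positive semi-definite and has the same trace as $A$. Therefore $R\ge\binom{N+r-1}N$. □

Theorem 3.8 concerns the whole span of the given terms. We have not determined the corresponding worst case for a single tensor of fixed order. We also do not know whether the bounds of Theorems 3.1 and 3.3 can be attained inside the spans of the original directions.
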